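\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\etal}{\textit{et al.}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for Projected Gradient Descent\\ with a GAN-based Projector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Raj, Li and Bresler showed that projected gradient descent (PGD) with a $\delta$-approximate projector onto the range of a generator converges linearly to squared error $O(\delta)$, provided that the restricted condition number of the measurement matrix is below $2$. We give a shorter proof with the same constants. The projection bounds the new error by a single cross term, and the inequality $2ab\le a^2+b^2$, applied to a suitable quadratic form, bounds that term. No majorant or expansion of the loss is needed. We also show by example that the finite-time bounds must be counted from an iterate in the range of the generator, as the original proof tacitly assumes. Any other initialization costs one extra step.}
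\end{abstract}

\section{Introduction}

In compressed sensing, super-resolution and inpainting, one seeks a signal $x^*\in\R^n$ from measurements
\begin{equation}
 y=Ax^*,\qquad A\in\R^{m\times n},
\end{equation}
typically with $m\ll n$. Bora \etal~\cite{bora} proposed taking the range of a trained generator as the prior for $x^*$. Raj, Li and Bresler~\cite{raj} train a network to project onto this range and use it in PGD. Their main theorem guarantees linear convergence, up to the error of the projector, when $A$ multiplies squared distances within the range by factors between $\alpha$ and $\beta<2\alpha$.

Guarantees of this type go back to Garg and Khandekar~\cite{gk} for sparse vectors, and Sra~\cite{sra} restated their condition as $\beta<2\alpha$. Blumensath~\cite{blum} treated general sets when $\beta<1.5\alpha$. Golbabaee and Davies~\cite{gd} reached $\beta<2\alpha$ while allowing noise and inexact projections. For generative priors, the closest analyses are those of Shah and Hegde~\cite{sh} and of Hegde~\cite{hegde}, who follows Jain and Kar~\cite{jk}. All of these proofs expand the loss around the current iterate.

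A second line of work estimates the error directly. It includes Foucart's analysis of hard thresholding~\cite{foucart} and the results of Beygi \etal~\cite{beygi} and Traonmilin \etal~\cite{tag}. However, these arguments use more about $A$ than its effect on distances within the model, so they do not give the theorem of~\cite{raj}.

In this paper, we show that a direct estimate of the error does give that theorem, with its exact constants. Our first step is Foucart's. The contribution is the way the resulting cross term is bounded, after which the contraction of the loss takes one line. The proof is self-contained.

\section{Problem Formulation}\label{sec:problem}

Let $S=R(G)\subset\R^n$ be the range of a generator $G$, and let $P:\R^n\to S$ be a projector. In~\cite{raj}, $P=GG^\dagger$ for a trained network $G^\dagger$; for us, $S$ may be any set. Given $y=Ax^*$ with $x^*\in S$, the loss is
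\[
 f(x)=\|Ax-y\|^2=\|A(x-x^*)\|^2,
\]
and network-based PGD with step size $\eta$ is the iteration
\begin{equation}\label{eq:pgd}
 w_t=x_t-\eta A^T(Ax_t-y),\qquad x_{t+1}=P(w_t).
\end{equation}

The most compact earlier analysis known to us is the majorization argument of~\cite{gk,blum,gd,hegde}. For $\eta=1/\beta$, it works with
\[
 Q(x)=f(x_t)+\langle\nabla f(x_t),x-x_t\rangle+\beta\|x-x_t\|^2 .
\]
One expands $f(x_{t+1})$ to show that it is at most $Q(x_{t+1})$, and completes the square to express $Q(x_{t+1})$ through the distance to $w_t$. The projection property then replaces $x_{t+1}$ by $x^*$. Finally, one undoes the square and expands $f(x^*)$ to remove the gradient. The proofs in~\cite{sh,raj} rearrange this computation. Our aim is to avoid the passage from the loss to the gradient and back.

\section{Proposed Method}

\subsection{Majorization-Free Scheme}

We measure all vectors from $x^*$ instead of $x_t$, and use the symmetric matrix
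\[
 M=\beta I-A^TA .
\]
It describes both the algorithm and the hypothesis. The gradient step multiplies the error by $M/\beta$, and the hypothesis on $A$ is a two-sided bound on $s^TMs$ for \emph{secants} $s$, that is, differences of two points of $S$. If $u$ and $v$ are consecutive errors, the projection bounds $\|v\|^2$ in terms of $v^TMu$, as in~\cite{foucart}.

\subsection{Secant-based Bound}

Foucart bounds $v^TMu$ by Cauchy--Schwarz, using a restricted isometry on a subspace that contains $u$ and $v$. Another known route is polarization~\cite{ors,tgd}, which needs control of both $u-v$ and $u+v$. The approach of~\cite{tag} assumes a bound on $\|Mu\|$. Our hypothesis supplies none of these. The vector $u+v$ need not be a secant, and $A=(1\ \ L)$ is an isometry on the first axis of $\R^2$ although $\|Me_1\|\ge|L|$.

However, $u-v$ is a secant, so $(u-v)^TM(u-v)\ge0$. Equivalently,
\[
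 2v^TMu\le v^TMv+u^TMu ,
\]
even though $M$ may be indefinite. This is enough. The term $v^TMv$ needs no estimate, because subtracting it from $\beta\|v\|^2$ leaves exactly the new loss.

\section{Theoretical Study}

\subsection{Convergence Analysis}

The two hypotheses are those of~\cite{raj}.

\begin{definition}[Restricted Eigenvalue Constraint]
Given $0<\alpha<\beta$, we say that $A$ satisfies $REC(S,\alpha,\beta)$ if every secant $s$ of $S$ obeys
\begin{equation}\label{eq:rec}
 \alpha\|s\|^2\le\|As\|^2\le\beta\|s\|^2 .
\end{equation}
\end{definition}

\begin{definition}[Approximate Projector]
Given $\delta\ge0$, a map $P:\R^n\to S$ is a $\delta$-approximate projector if, for all $w\in\R^n$ and $x\in S$,
\begin{equation}\label{eq:proj}
 \|P(w)-w\|^2\le\|x-w\|^2+\delta .
\end{equation}
\end{definition}

The following is Theorem~1 of~\cite{raj}, with the role of the starting point made explicit.

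\begin{theorem}\label{thm:main}
Suppose that $A$ satisfies $REC(S,\alpha,\beta)$ with $\beta/\alpha<2$ and that $P$ is a $\delta$-approximate projector. Let $x^*\in S$ and $y=Ax^*$, and run \eqref{eq:pgd} with $\eta=1/\beta$ from $x_0\in S$. Then, for all $t\ge0$,
\begin{equation}\label{eq:loss}
 f(x_t)\le\Big(\frac\beta\alpha-1\Big)^{t}f(x_0)+\frac{\beta\delta}{2-\beta/\alpha}.
\end{equation}
If $C,\delta>0$ and $t\ge\frac{1}{2-\beta/\alpha}\log\frac{f(x_0)}{C\alpha\delta}$, where $\log0=-\infty$, then
\begin{equation}\label{eq:steps}
 \|x_t-x^*\|^2\le\Big(C+\frac1{2\alpha/\beta-1}\Big)\delta .
\end{equation}
Moreover,
\begin{equation}\label{eq:limit}
 \limsup_{t\to\infty}\|x_t-x^*\|^2\le\frac{\delta}{2\alpha/\beta-1}.
\end{equation}
For an arbitrary $x_0\in\R^n$, such as $A^Ty$, the bounds \eqref{eq:loss} and \eqref{eq:steps} hold with $x_1$ as the starting point, and \eqref{eq:limit} holds unchanged.
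\end{theorem}

\noindent\textit{Proof.} The complete argument is in Appendix~\ref{app}.

\medskip
Inequality \eqref{eq:limit} gives the bound stated in~\cite{raj} for the limit $x_\infty$, without assuming that this limit exists.

\subsection{Initialization}

In~\cite{raj}, the algorithm starts from $x_0=A^Ty$, which need not lie in $S$. The proof there applies \eqref{eq:rec} to $x_0-x^*$ and $x_1-x_0$, so it treats $x_0$ as a point of $S$. No proof can avoid this adjustment, because \eqref{eq:loss} and \eqref{eq:steps} can fail when counted from $A^Ty$.

To see this, let $A=(1\ \ 0)$ and $x^*=(2,1)^T$. Let $G(z)=zx^*$ for $z\in\R$, and let $P$ be the orthogonal projector onto this line. Then $REC(S,4/5,1)$ holds, and $P$ is $\delta$-approximate for every $\delta\ge0$. Starting from $x_0=A^Ty=(2,0)^T$, we have $f(x_0)=0$, $w_0=x_0$ and $x_1=\frac45x^*$. Hence
\[
 f(x_1)=\tfrac4{25},\qquad \|x_1-x^*\|^2=\tfrac15 .
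\]
The bounds \eqref{eq:loss} and \eqref{eq:steps} would give $\frac43\delta$ and $(C+\frac53)\delta$, respectively, and both are violated for small $\delta$.

The extra step is under control. For every $x_0$, the triangle inequality and \eqref{eq:proj} give $\|x_1-x^*\|\le2\|w_0-x^*\|+\sqrt\delta$, and so by \eqref{eq:rec},
\[
 f(x_1)\le\beta\big(2\|w_0-x^*\|+\sqrt\delta\big)^2 .
\]
Thus $O(\log(1/\delta))$ steps reach squared error $O(\delta)$ from any fixed starting point.

\section{Comparison of Proofs}

Table~\ref{tab} counts the algebra needed for the one-step contraction, with each proof specialized to the setting of Theorem~\ref{thm:main}. Majorization expands or completes four squares: $f(x_{t+1})$, $f(x^*)$, $\|x_{t+1}-w_t\|^2$ and $\|x^*-w_t\|^2$. The proofs in~\cite{sh,raj} use all of these except $f(x^*)$. Both routes must then eliminate the inner products of the gradient with $x_{t+1}-x_t$ and with $x^*-x_t$.

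Our proof expands only $\|v-Mu/\beta\|^2$ and $(u-v)^TM(u-v)$, and the two expansions share their cross term. It uses the same instances of \eqref{eq:rec} and \eqref{eq:proj} as the earlier proofs; the saving is in the computation that connects them.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Proof & Squares & Cross terms\\
\hline
Majorization~\cite{blum,gd,hegde} & 4 & 2\\
Rearranged~\cite{sh,raj} & 3 & 2\\
Appendix~\ref{app} & 2 & 1\\
\hline
\end{tabular}
\caption{Squares expanded or completed, and distinct cross terms that they produce.}
\label{tab}
\end{table}

\section{Conclusion}

We derived the convergence guarantee for network-based PGD from one bound on a cross term, valid because the difference of two consecutive errors is a secant. The argument keeps the rate, the iteration count and the limiting error of~\cite{raj}, and it covers every initialization after one step.

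\appendix
\section{Appendix: Proof of Theorem 1}\label{app}

Put $M=\beta I-A^TA$ and $\rho=\beta/\alpha-1\in(0,1)$. Since $s^TMs=\beta\|s\|^2-\|As\|^2$, condition \eqref{eq:rec} says that
\begin{equation}\label{eq:M}
 0\le s^TMs\le\rho\|As\|^2\quad\text{for every secant }s.
\end{equation}
Let $u=x_t-x^*$ and $v=x_{t+1}-x^*$. All iterates lie in $S$, so $u$ and $u-v$ are secants. As $w_t-x^*=Mu/\beta$, inequality \eqref{eq:proj} with $x=x^*$ reads $\|v-Mu/\beta\|^2\le\|Mu/\beta\|^2+\delta$. Expanding this, and then using $(u-v)^TM(u-v)\ge0$, we get
\[
 \beta\|v\|^2-\beta\delta\le2v^TMu\le v^TMv+u^TMu .
\]
Subtract $v^TMv$ and apply \eqref{eq:M} to $u$:
\[
 f(x_{t+1})-\beta\delta\le u^TMu\le\rho f(x_t).
\]

By induction, $f(x_t)\le\rho^tf(x_0)+\beta\delta/(1-\rho)$, which is \eqref{eq:loss}. Since $\alpha\|x_t-x^*\|^2\le f(x_t)$ and $\rho\le e^{\rho-1}$, it follows that
\[
 \|x_t-x^*\|^2\le e^{-(2-\beta/\alpha)t}\,\frac{f(x_0)}{\alpha}+\frac{\delta}{2\alpha/\beta-1}.
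\]
The first term is at most $C\delta$ for the stated $t$, and it tends to $0$. This proves \eqref{eq:steps} and \eqref{eq:limit}. For arbitrary $x_0$, start the argument at $x_1=P(w_0)\in S$. \qed

\end{document}
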